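# WHEN CONSISTENCY RULES OUT A DUALITY GAP: COMPOSED PROBLEMS WITH FINITE-DIMENSIONAL BLOCKS AND A PROBLEM OF SHAPIRO AND NEMIROVSKI

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex problems built from finitely many finite-dimensional convex sets, called blocks, coupled by linear equations. We give a facial condition, tested on each block separately at one primal feasible and one dual feasible point, which guarantees a zero duality gap. It is the weakest condition of this kind that accepts polyhedra. It applies to composed convex problems with composed constraints whose intermediate and constraint spaces are finite-dimensional. We then characterize the closed convex cones in $\mathbb R^n$ over which every primal and dual consistent conic program has no gap, settling a problem left open by Shapiro and Nemirovski. For pointed solid semialgebraic cones that are facially exposed together with their duals, this happens exactly when the cone is polyhedral, or is smooth and strictly convex.

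**Keywords:** *composed convex optimization problems, conic programming, constraint qualifications, faces, zero duality gap.*

## 1. Introduction

A linear program and its dual have the same value as soon as both are consistent. This fails for general convex problems, and much of duality theory is a search for additional hypotheses that restore it.

One line of work uses interiority and closedness conditions (Rockafellar, 1970; Jeyakumar & Li, 2009; Bot, 2010; Borwein et al., 2014; Vielma, 2026). Dang and Tran (2026) followed it for the pair

$$\text{(CCP)}\qquad \inf_{(H\circ K)(x)\in -T_+}[(f\circ F)(x)+g(x)],$$

$$\text{(CCD)}\qquad \sup_{\gamma,\ \kappa,\ \lambda\in T_+^*}\Big\{\inf_{x\in X}[\gamma F(x)+g(x)+\kappa K(x)]-f^*(\gamma)-(\lambda H)^*(\kappa)\Big\}.$$

Assuming that both problems have feasible vectors, they showed that stable strong duality is equivalent to the closedness of a set built from all the data at once. They also gave a Slater-type condition, which can be checked layer by layer but uses no dual feasible vector. This suggests two questions. What is the weakest layer-by-layer condition when feasible points of *both* problems may be used? For which data is the existence of these points enough?

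For linear data, the second question goes back to Shapiro and Nemirovski (2003). A closed convex cone has their *property* (B) if every conic linear program over it that is primal and dual consistent has no duality gap. They proved that the analogous property with one-sided consistency characterizes polyhedral cones, and obtained partial results on (B). Shapiro later conjectured that (B) holds exactly when all nontrivial faces are polyhedral. Zălinescu (2012) disproved both implications in $\mathbb R^4$. To our knowledge, no characterization has been found since.

Two other lines of work are close to ours. Particular classes without a gap were found by Rockafellar (1984), Bertsekas (2008) and Tseng (2009). Facial reduction (Borwein & Wolkowicz, 1981) analyzes and repairs a given instance; see Tunçel and Wolkowicz (2012), Liu and Pataki (2018), Lourenço et al. (2018) and Scott (2025). We use its basic step in Lemma 1. In the conic case, the sets $C_D$ below are the lexicographic tangent cones of Roshchina and Tunçel (2019), and our condition (R1) weakens the requirement that the dual cone be nice (Pataki, 2007).

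Our contributions are the following.

- We define *regular pairs* of a finite-dimensional convex set by two conditions on faces. Regularity of each block excludes a gap, and no weaker blockwise condition accepting polyhedra does so (Theorems 1 and 2).
- We deduce a zero gap theorem for (CCP)–(CCD) when $F,K,H$ take values in finite-dimensional spaces. The condition it imposes on $f$ is exact (Theorems 3 and 4).
- We characterize property (B) for every closed convex cone in $\mathbb R^n$ (Theorem 5). For nice cones the criterion is a dimension count. For pointed solid semialgebraic cones that are facially exposed together with their duals, it leaves only the polyhedral cones and the smooth strictly convex cones (Theorem 6).

The results concern equality of values. Remark 3 explains why attainment cannot be added.

Section 2 fixes notation, and Section 3 studies regular pairs. Section 4 treats composed problems. Section 5 deals with property (B).

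## 2. Preliminaries

Convex sets and their faces are nonempty, and cones contain the origin. Sets are not assumed closed unless this is stated. For $D\subset\mathbb R^n$, put
$$D^*=\{x\mid\langle u,x\rangle\ge0,\ \forall u\in D\},\qquad D^\perp=D^*\cap(-D^*).$$
We write $[a,z[\;=\{(1-t)a+tz\mid 0\le t<1\}$.

We use the following standard facts (Rockafellar, 1970, Sections 11 and 18).

- Each point of a convex set lies in the relative interior of exactly one face. Hence the faces of a product are the products of faces.
- A face of a face is a face. If $C\subset C'$ are convex and a face $E$ of $C'$ meets $C$, then $C\cap E$ is a face of $C$.
- Every face $\Phi$ of $C$ ends a chain $C=\Phi_0\supset\dots\supset\Phi_k=\Phi$ in which $\Phi_i$ is the set of minimizers of a linear function on $\Phi_{i-1}$.
- If $C+N=C$ for a subspace $N$, the same holds for each face of $C$. A face $D$ of a convex cone $\Gamma$ is a cone, and $D=\Gamma\cap\operatorname{span}D$.

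We also use the theorem of Mirkil (1957): *a closed convex cone $C\subset\mathbb R^n$ is polyhedral if $C+N$ is closed for every subspace $N$.*

For a convex set $C\subset\mathbb R^n$, define
$$m_C(u)=\inf_{x\in C}\langle u,x\rangle,\qquad B(C)=\{u\mid m_C(u)>-\infty\}.$$
The set $B(C)$ is a convex cone. For every subspace $N$, separation gives
$$\overline{C+N}=\{x\mid \langle u,x\rangle\ge m_C(u),\ \forall u\in B(C)\cap N^\perp\},\tag{1}$$
and the recession cone of this set is $(B(C)\cap N^\perp)^*$. For a face $D$ of $B(C)$, put
$$C_D:=\overline{C+D^\perp}=\{x\mid\langle u,x\rangle\ge m_C(u),\ \forall u\in D\}.$$
If $C$ is a closed convex cone, then $B(C)=C^*$ and $C_D=D^*$.

Given $b,w\in\mathbb R^n$ and a subspace $L$, consider
$$\text{(P)}\quad\inf_{x\in C\cap(b+L)}\langle w,x\rangle,\qquad\qquad \text{(D)}\quad\sup_{u\in B(C)\cap(w+L^\perp)}[m_C(u)+\langle w-u,b\rangle].$$
Suppose that both are *consistent*, with feasible points $a$ and $c$, respectively. Since $\langle w-u,b\rangle=\langle w-u,x\rangle$ for feasible $x$ and $u$, the difference of their values is
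$$\operatorname{gap}_C(a,c;L):=\inf\{\langle u,x\rangle-m_C(u)\mid x\in C\cap(a+L),\ u\in B(C)\cap(c+L^\perp)\}\ge0.\tag{2}$$
In studying the gap we may therefore take $b=a$ and $w=c$.

**Lemma 1.** *Let $C\subset\mathbb R^n$ be convex and $N$ a subspace. There are $x_1,\dots,x_k\in N$, $k\ge0$, such that, with $N_i=\operatorname{span}\{x_1,\dots,x_i\}$ and $D_i=B(C)\cap N_i^\perp$, each $D_i$ is a face of $B(C)$, each $x_i$ belongs to $D_{i-1}^*$, and*
$$\overline{C+N}=C_{D_k}+N.$$

*Proof.* Start with $D_0=B(C)$. If $N^\perp$ misses $\operatorname{ri}D_i$, there is $x_{i+1}\in N$ which is positive on $\operatorname{ri}D_i$ (Rockafellar, 1970, Theorem 11.2). Then $D_{i+1}$ is a face of $D_i$ of smaller dimension. After finitely many steps, $N^\perp$ meets $\operatorname{ri}D_k$.

Consequently $N\cap D_k^*\subset D_k^\perp$. The sets $D_k^*$ and $D_k^\perp$ are the recession cone and the lineality space of $C_{D_k}$, so $C_{D_k}+N$ is closed (Rockafellar, 1970, Corollary 9.1.1). By (1), $C_{D_k}=\overline{C+N_k}$, and the result follows. □

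## 3. Regular pairs

**Definition 1.** Let $C\subset\mathbb R^n$ be convex, $a\in C$ and $c\in B(C)$. We say that $C$ is *regular at* $(a,c)$ if the following two conditions hold.

(R1) For every face $D\ni c$ of $B(C)$ and every face $E\ni a$ of $C_D$,
$$E=\overline{(C\cap E)+D^\perp}.$$

(R2) For every face $\Phi\ni a$ of $C$ and every face $\Psi\ni c$ of $B(\Phi)$,
$$\dim(B(C)\cap\Psi)=\dim\Psi.$$

### 3.1. Characterizations of regular pairs

The link between faces and gaps is the condition

(S) $\quad[a,z[\;\subset C+N$ for every subspace $N\subset c^\perp$ and every $z\in\overline{C+N}$.

**Lemma 2.** *If* (S) *holds, then $\operatorname{gap}_C(a,c;L)=0$ for every subspace $L$.*

*Proof.* If $c\in L^\perp$, take $u=0$ in (2). Otherwise write $L=N+\mathbb Re$, where $N=L\cap c^\perp$ and $\langle c,e\rangle=1$. Take $b=a$ and $w=c$. Fix $\alpha<\operatorname{val}(\mathrm P)$ and put $z=a-(\langle c,a\rangle-\alpha)e$.

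If $z$ belonged to $\overline{C+N}$, then (S) would give feasible points with values tending to $\alpha$, which is impossible. By (1), some $u\in B(C)\cap N^\perp$ therefore satisfies
$$\langle u,z\rangle<m_C(u)\le\langle u,a\rangle.$$
Thus $\langle u,e\rangle>0$, and we scale $u$ so that $\langle u,e\rangle=1$. Then $u\in c+L^\perp$, and its dual value is $m_C(u)+\langle c-u,z\rangle>\langle c,z\rangle=\alpha$. □

**Lemma 3.** *Assume* (S). *If $M$ is a subspace and $u\in B(C\cap(a+M^\perp))$, then $c+u\in B(C)+M$.*

*Proof.* Put $N=M^\perp\cap c^\perp\cap u^\perp$ and $\Gamma=(B(C)\cap N^\perp)+M$. This convex cone contains $c$, and
$$M\subset\Gamma\subset N^\perp=M+\operatorname{span}\{c,u\}.$$

Let $v\in\Gamma^*$. By (1), the ray $a+\mathbb R_+v$ lies in $\overline{C+N}$, and by (S) it lies in $C+N$. Since $v\in M^\perp$ and $N\subset M^\perp$, it even lies in $(C\cap(a+M^\perp))+N$. The functional $u$ is bounded below on this set, so $\langle u,v\rangle\ge0$. Hence $u\in\Gamma^{**}=\overline\Gamma$.

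The space $N^\perp/M$ is spanned by the classes of $c$ and $u$. If it has dimension two, the class of $c+u$ is interior to the closure of $\Gamma/M$, and so belongs to $\Gamma/M$. If it has dimension at most one, $\Gamma/M$ is closed. In both cases $c+u\in\Gamma$. □

**Theorem 1 (Characterizations of regular pairs).** *Let $C\subset\mathbb R^n$ be convex, $a\in C$ and $c\in B(C)$. The following statements are equivalent:*

$(\mathbf a_1)$ *$C$ is regular at $(a,c)$.*

$(\mathbf b_1)$ (S) *holds.*

$(\mathbf c_1)$ *$\operatorname{gap}_{C\times P}((a,a'),(c,c');L)=0$ for every polyhedron $P$, all $a'\in P$ and $c'\in B(P)$, and every subspace $L$ of the product space.*

*Proof.* $[(\mathbf a_1)\Rightarrow(\mathbf b_1)]$ Let $N\subset c^\perp$, and take $x_i,N_i,D_i$ from Lemma 1. Every $D_i$ contains $c$. Since $\overline{C+N}=C_{D_k}+N$, it suffices to prove that
$$p=(1-t)a+tz\in C+N\qquad\text{for } z\in C_{D_k},\ 0<t<1.$$
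Let $E$ be the face of $C_{D_k}$ with $p\in\operatorname{ri}E$. It contains $a$. Put
$$\Phi=C\cap E,\qquad E_i=C_{D_i}\cap E,\qquad \Psi_i=B(\Phi)\cap N_i^\perp .$$
Then $\Phi$ is a face of $C$, $E_i$ is a face of $C_{D_i}$, and $a\in\Phi=C\cap E_i$. We show by induction that $\Psi_i$ is a face of $B(\Phi)$ and that
$$\overline{\Phi+N_i}=E_i.\tag{3}$$

Suppose that $\Psi_i$ is a face of $B(\Phi)$, as is the case for $i=0$. It contains $c$, and $B(C)\cap\Psi_i=D_i$. By (R2), $\Psi_i\subset\operatorname{span}D_i\subset N_i^\perp$. Hence
$$B(\Phi)\cap N_i^\perp=B(\Phi)\cap\operatorname{span}D_i.$$
Formula (1) for $\Phi$, followed by (R1), gives $\overline{\Phi+N_i}=\overline{\Phi+D_i^\perp}=E_i$. This is (3).

Let $i<k$. The vector $x_{i+1}$ lies in $D_i^*\cap D_k^\perp$. It is therefore a recession direction of both $C_{D_i}$ and $E$, and thus of $E_i$. By (3), $x_{i+1}\in\Psi_i^*$. So $\Psi_{i+1}=\Psi_i\cap x_{i+1}^\perp$ is a face of $\Psi_i$, which completes the induction.

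For $i=k$, (3) yields $p\in\operatorname{ri}\overline{\Phi+N_k}\subset\Phi+N_k\subset C+N$.

$[(\mathbf b_1)\Rightarrow(\mathbf a_1)]$ Let $D,E$ be as in (R1) and let $z\in E$. Applying (S) with $N=D^\perp$, we get
$$[a,z[\;\subset(C+D^\perp)\cap E=(C\cap E)+D^\perp.$$
As $E$ is closed, (R1) follows.

Let $\Phi,\Psi$ be as in (R2). Choose a chain $C=\Phi_0\supset\dots\supset\Phi_k=\Phi$, where $\Phi_i$ is the set of minimizers of $u_i$ on $\Phi_{i-1}$. With $M_i=\operatorname{span}\{u_1,\dots,u_i\}$ we have $\Phi_i=C\cap(a+M_i^\perp)$. The subspace $M_k$ lies in $B(\Phi)$, and hence in $\Psi$.

Put $W=\operatorname{span}(B(C)\cap\Psi)$, so that $c\in W$. If $u\in\Psi\cap B(\Phi_i)$, Lemma 3 gives $m\in M_i$ with $c+u-m\in B(C)$. This vector also belongs to $\Psi$. Therefore
$$\Psi\cap B(\Phi_i)\subset W+M_i,\qquad i=0,\dots,k.\tag{4}$$
Since $u_{i+1}\in\Psi\cap B(\Phi_i)$, induction gives $M_k\subset W$. Now (4) with $i=k$ gives $\Psi\subset W$, which is (R2).

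$[(\mathbf a_1)\Rightarrow(\mathbf c_1)]$ Regularity is preserved by finite products. Indeed, $B(C\times C')=B(C)\times B(C')$, so all faces and sets in Definition 1 split into products. A polyhedron satisfies (S) at every pair because its sum with a subspace is closed. By the equivalence just proved, $C\times P$ is regular and satisfies (S), and Lemma 2 applies.

$[(\mathbf c_1)\Rightarrow(\mathbf b_1)]$ Suppose that $N\subset c^\perp$, $z\in\overline{C+N}$ and $(1-t)a+tz\notin C+N$ for some $t\in\,]0,1[$. Then $z-a\notin N$, so there is $w\in N^\perp$ with $\langle w,z-a\rangle=-1$. Take
$$P=[a,z]+N,\qquad a'=a,\qquad c'=w-c\in N^\perp=B(P),\qquad L=\{(x,x)\mid x\in\mathbb R^n\}.$$
The primal problem minimizes $w$ on $C\cap P$. By convexity of $C+N$, its value is at least $\langle w,a\rangle-t$.

A dual feasible point has the form $(u,w-u)$ with $u\in B(C)\cap N^\perp$. By (1), its value satisfies
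$$m_C(u)+m_P(w-u)\le\langle w,z\rangle=\langle w,a\rangle-1.$$
The gap is at least $1-t$, contrary to $(\mathbf c_1)$. □

**Theorem 2 (The weakest blockwise condition).**

(a) *If each convex set $C_j\subset\mathbb R^{n_j}$ is regular at $(a_j,c_j)$, $j=1,\dots,q$, then for every subspace $L$,*
$$\operatorname{gap}_{C_1\times\dots\times C_q}\big((a_1,\dots,a_q),(c_1,\dots,c_q);L\big)=0.\tag{5}$$

(b) *Let $\mathcal R$ be a class of triples $(C,a,c)$, with $C$ a finite-dimensional convex set, $a\in C$ and $c\in B(C)$. Suppose that $\mathcal R$ contains all such triples with $C$ a polyhedron, and that (5) holds for every $L$ whenever all $(C_j,a_j,c_j)$ belong to $\mathcal R$. Then $C$ is regular at $(a,c)$ for every $(C,a,c)\in\mathcal R$.*

*Proof.* As noted above, the product in (a) is regular. Apply Theorem 1 and Lemma 2. In (b), every member of $\mathcal R$ satisfies $(\mathbf c_1)$. □

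### 3.2. Sufficient conditions for regularity

**Corollary 1.** *A convex set $C\subset\mathbb R^n$ is regular at $(a,c)\in C\times B(C)$ in each of the following cases:*

(i) *$C$ is a polyhedron;*

(ii) *$a\in\operatorname{ri}C$;*

(iii) *$C$ is closed and $c\in\operatorname{ri}B(C)$;*

(iv) *$C$ is closed and $\dim C\le2$;*

(v) *$C$ is a closed cone, all faces of $C^*$ other than $C^*$ have dimension at most one, and $\langle c,a\rangle>0$.*

*Proof.* We check (S). Case (i) was noted above. In case (ii), $a\in\operatorname{ri}(C+N)$, and the line segment principle applies. In case (iii), the face $D_k\ni c$ of Lemma 1 is $B(C)$, so $C+N$ is closed. In case (iv), the image of $C$ in $\mathbb R^n/N$ is closed or has dimension at most one.

In case (v), $D_k$ is $C^*$ or $\mathbb R_+c$. Thus either $C+N$ is closed, or its closure is a half-space having $a$ in its interior. □

Let $\mathbb S^m_+$ be the cone of positive semidefinite matrices in the space $\mathbb S^m$ of symmetric matrices.

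**Corollary 2.** *The cone $\mathbb S^m_+$ is regular at $(a,c)$ if and only if $a$ is nonsingular, or $c$ is nonsingular, or $\ker a$ and $\ker c$ are non-orthogonal lines.*

*Proof.* A face $\Phi$ of $\mathbb S_+^m$ consists of its members with range in some subspace $U$. Both $\Phi^*$ and $\mathbb S^m_++\Phi^\perp$ consist of the matrices whose quadratic form is nonnegative on $U$. In particular the latter set is closed. By self-duality, (R1) always holds.

A face $\Psi$ of $\Phi^*$ is obtained by requiring the form to vanish on a subspace $W\subset U$. Then
$$\operatorname{span}\Psi=\{A\mid AW\subset U^\perp\},\qquad \operatorname{span}(\mathbb S^m_+\cap\Psi)=\{A\mid AW=0\}.$$
These spaces coincide exactly when $W=\{0\}$ or $U=\mathbb R^m$. Moreover, $a\in\Phi$ means $\operatorname{range}a\subset U$, and $c\in\Psi$ means $W\subset\ker c$. Hence (R2) says that $\operatorname{range}a+\mathbb Rw=\mathbb R^m$ for every nonzero $w\in\ker c$. This is the stated condition. □

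**Remark 1.** *The usual Slater-type theorems require* (ii) *on all nonpolyhedral blocks, or* (iii) *on all of them. In Theorem 2, each block may qualify for a different reason. Case* (iv) *gives the duality theorem of monotropic programming when both problems are consistent. Case* (v) *and Corollary 2 allow second-order and semidefinite blocks in which both feasible points lie on the boundary.*

## 4. Composed optimization problems with composed constraints

Let $X$ be a locally convex space. Let $Y,Z,T$ be finite-dimensional spaces ordered by closed convex cones $Y_+,Z_+,T_+$. As in Dang and Tran (2026), we assume that:

- $g$ is a proper convex function on $X$, and $f$ is a proper convex increasing function on $Y$;
- $F:X\to Y^\bullet$, $K:X\to Z^\bullet$ and $H:Z\to T^\bullet$ are proper and convex with respect to the ordering cones, and $H$ is increasing.

The bullet denotes the addition of a greatest element. Scalarizations such as $\gamma F$ equal $+\infty$ outside the domain of the mapping. No semicontinuity is assumed.

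For $x^*\in X^*$, the problems $(\mathrm{CCP}_{x^*})$ and $(\mathrm{CCD}_{x^*})$ are obtained by replacing $g$ with $g-x^*$. We call $(\gamma,\kappa,\lambda)$ *dual feasible* if $\lambda\in T_+^*$ and the dual objective is finite there. This is the meaning used in conic programming; Dang and Tran do not require the inner infimum to be finite.

The blocks of the problem are the convex sets
$$C_0=\{(r,y,z)\mid\exists x\in X:\ g(x)-\langle x^*,x\rangle\le r,\ F(x)\le_Yy,\ K(x)\le_Zz\},$$
$$C_1=\operatorname{epi}f,\qquad C_2=\{(z,t)\in Z\times T\mid H(z)\le_Tt\}.$$
For a dual feasible triple, monotonicity of $f$ and $\lambda H$ gives $\gamma\in Y_+^*$ and $\kappa\in Z_+^*$. Hence the vectors
$$c_0=(1,\gamma,\kappa),\qquad c_1=(-\gamma,1),\qquad c_2=(-\kappa,\lambda)\tag{6}$$
satisfy $c_j\in B(C_j)$.

**Theorem 3 (Zero duality gap).** *Let $x^*\in X^*$. Suppose that there are a dual feasible triple and points*
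$$a_0=(r,y,z)\in C_0,\qquad a_1=(y,s)\in C_1,\qquad a_2=(z,0)\in C_2$$
*such that $C_j$ is regular at $(a_j,c_j)$ for $j=0,1,2$. Then*
$$\operatorname{val}(\mathrm{CCP}_{x^*})=\operatorname{val}(\mathrm{CCD}_{x^*})\in\mathbb R.$$

*Proof.* Write the points of $C=C_0\times C_1\times C_2$ as $(r,y,z;y',s;z',t)$. Let $L$ be given by $y=y'$, $z=z'$, $t=0$. Take $b=0$, and let $w$ be the functional $r+s$. Since $f$ and $H$ are increasing, $\operatorname{val}(\mathrm P)=\operatorname{val}(\mathrm{CCP}_{x^*})$.

The set $w+L^\perp$ consists of all vectors of the form (6). If such a vector lies in $B(C)$, then $\lambda\in T_+^*$, and
$$m_{C_0}(c_0)\le\inf_X[\gamma F+g+\kappa K-x^*],\qquad m_{C_1}(c_1)=-f^*(\gamma),\qquad m_{C_2}(c_2)\le-(\lambda H)^*(\kappa).$$
Together with weak duality, this gives
$$\operatorname{val}(\mathrm D)\le\operatorname{val}(\mathrm{CCD}_{x^*})\le\operatorname{val}(\mathrm{CCP}_{x^*})=\operatorname{val}(\mathrm P).$$
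The outer values are finite, and they are equal by Theorem 2. □

**Remark 2.** *The Slater-type condition of Dang and Tran, at a point in the domain of $g$, allows one to choose $a_1$ and $a_2$ in the interiors of their blocks. A small move then puts $a_0$ in $\operatorname{ri}C_0$. It thus corresponds to using Corollary 1*(ii) *three times.*

The next result shows that the requirement on the outer function is exact within the model (CCP) itself.

**Theorem 4 (Exactness for the outer function).** *Let $f$ be a proper convex function on $Y=\mathbb R^n$, and let $f(y)<s<\infty$ and $\gamma\in\operatorname{dom}f^*$. The following statements are equivalent:*

$(\mathbf a_2)$ *$\operatorname{epi}f$ is regular at $((y,s),(-\gamma,1))$.*

$(\mathbf b_2)$ *Whenever $X$ is finite-dimensional, $F:X\to Y$ is affine, $g$ is proper polyhedral convex, $y\in F(\operatorname{dom}g)$ and $\gamma F+g$ is bounded below, one has*
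$$\inf_X[f\circ F+g]=\sup_{\gamma'}\Big\{\inf_X[\gamma'F+g]-f^*(\gamma')\Big\}.$$

*Proof.* $[(\mathbf a_2)\Rightarrow(\mathbf b_2)]$ Apply Theorem 3 with $Y_+=\{0\}$ and $Z=T=\{0\}$. The blocks $C_0$ and $C_2$ are polyhedra.

$[(\mathbf b_2)\Rightarrow(\mathbf a_2)]$ Suppose that (S) fails. The subspace involved has the form $N=\{(l,\langle\gamma,l\rangle)\mid l\in Y_0\}$, where $Y_0$ is a subspace of $Y$. There are $(y',s')\in\overline{\operatorname{epi}f+N}$ and $t\in\,]0,1[$ such that, with $(y_\tau,s_\tau)=(1-\tau)(y,s)+\tau(y',s')$, we have $(y_t,s_t)\notin\operatorname{epi}f+N$. Put
$$\theta(\tau)=\inf_{l\in Y_0}[f(y_\tau+l)-\langle\gamma,l\rangle]-s_\tau,\qquad 0\le\tau\le1.$$
This function is convex, and it is bounded below because $\gamma\in\operatorname{dom}f^*$. Also $\theta(0)<0\le\theta(t)$, so $\theta(\tau)\ge|\theta(0)|(\tau-t)$ for $\tau\ge t$. For large $\beta$, the function $\theta(\tau)+\beta(1-\tau)$ therefore has a positive infimum on $[0,1]$.

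On $X=\mathbb R\times Y_0$, take
$$F(\tau,l)=y_\tau+l,\qquad g(\tau,l)=\beta(1-\tau)-s_\tau-\langle\gamma,l\rangle+i_{[0,1]}(\tau),$$
where $i$ denotes the indicator function. These data satisfy the hypotheses of $(\mathbf b_2)$, and the primal value is positive.

If the dual objective is finite at $\gamma'$, then $(-\gamma',1)\in B(\operatorname{epi}f)\cap N^\perp$. Evaluating at $(\tau,l)=(1,0)$ bounds that objective by $\langle\gamma',y'\rangle-s'-f^*(\gamma')$, which is nonpositive by (1). This contradicts $(\mathbf b_2)$. □

## 5. Applications

### 5.1. The problem of Shapiro and Nemirovski

Let $C\subset\mathbb R^n$ be a closed convex cone. Take $f=0$, $F=0$, $g=\langle p,\cdot\rangle$, $H=\mathrm{id}$, $K(x)=-Ax-b$ and $Z_+=T_+=C$. Then (CCP)–(CCD) becomes
$$\inf\{\langle p,x\rangle\mid Ax+b\in C\},\qquad\sup\{-\langle\lambda,b\rangle\mid\lambda\in C^*,\ A^*\lambda=p\}.$$
Property (B) requires these values to agree whenever both problems are consistent. With $L=\operatorname{range}A$, it says that
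$$\operatorname{gap}_C(a,c;L)=\inf\{\langle u,x\rangle\mid x\in C\cap(a+L),\ u\in C^*\cap(c+L^\perp)\}=0$$
for all $a\in C$, $c\in C^*$ and subspaces $L$. In particular, $C$ has (B) if and only if $C^*$ has (B). For cones, condition (S) reads
$$a+\overline{C+N}\subset C+N\qquad\text{for every subspace }N\subset c^\perp.\tag{7}$$

**Theorem 5 (Characterization of property (B)).** *For a closed convex cone $C\subset\mathbb R^n$, the following statements are equivalent:*

$(\mathbf a_3)$ *$C$ has property* (B).

$(\mathbf b_3)$ *$C$ is regular at every $(a,c)\in C\times C^*$ with $\langle c,a\rangle>0$.*

$(\mathbf c_3)$ *Both of the following conditions hold.*

- (B1) *For every face $D$ of $C^*$ and every face $E$ of $D^*$, either $C\cap E\subset D^\perp$, or $(C\cap E)+D^\perp$ is dense in $E$.*
- (B2) *For every face $\Phi$ of $C$ and every face $\Psi$ of $\Phi^*$, either $C^*\cap\Psi\subset\Phi^\perp$, or $\dim(C^*\cap\Psi)=\dim\Psi$.*

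*Proof.* $[(\mathbf b_3)\Leftrightarrow(\mathbf c_3)]$ The inclusion $C\cap E\subset D^\perp$ fails exactly when there are $a\in C\cap E$ and $c\in D$ with $\langle c,a\rangle>0$. Thus (B1) is (R1) at all pairs in $(\mathbf b_3)$. In the same way, (B2) is (R2) at all these pairs.

$[(\mathbf b_3)\Rightarrow(\mathbf a_3)]$ If $\langle c,a\rangle=0$, take $x=a$ and $u=c$ in (2). Otherwise apply Theorem 2.

$[(\mathbf a_3)\Rightarrow(\mathbf b_3)]$ Suppose that $C$ is not regular at a pair with $\langle c,a\rangle>0$. By Theorem 1, there are $N\subset c^\perp$ and $z\in\overline{C+N}$ with $a+z\notin C+N$. Choose $\varepsilon>0$ with $\langle c,\varepsilon z\rangle<\langle c,a\rangle$, and consider (P)–(D) for
$$b=a,\qquad w=c,\qquad L=N+\mathbb R(\varepsilon z-a).$$

Put $z_t=(1-t)a+t\varepsilon z$ and $t_0=1/(1+\varepsilon)$. The point $z_{t_0}$ is a positive multiple of $a+z$, so it lies outside $C+N$. By convexity, every feasible point lies in $z_t+N$ for some $t<t_0$. Hence
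$$\operatorname{val}(\mathrm P)\ge\langle c,z_{t_0}\rangle>\langle c,\varepsilon z\rangle.$$
A dual feasible $u$ lies in $C^*\cap N^\perp$, so $\langle u,z\rangle\ge0$. Its value is
$$\langle c-u,a\rangle=\langle c-u,\varepsilon z\rangle\le\langle c,\varepsilon z\rangle.$$
Thus (B) fails. □

**Remark 3.** *Only polyhedral cones have the stronger property that primal and dual consistency implies both a zero gap and dual attainment.*

Indeed, after exchanging $C$ and $C^*$ we may consider primal attainment instead. If $C$ is not polyhedral, Mirkil's theorem gives a subspace $N$ and a point $z\in\overline{C+N}\setminus(C+N)$. This point is on the relative boundary, so there are $c\in C^*\cap N^\perp$ and $a\in C$ with $\langle c,z\rangle=0<\langle c,a\rangle$. For $L=N+\mathbb R(z-a)$, the dual value is $0$. A feasible point of value $0$ would belong to $C\cap(z+N)$, which is empty.

### 5.2. Special cases

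A closed convex cone $C$ is *nice* if $C^*+\Phi^\perp$ is closed for every face $\Phi$ of $C$.

**Corollary 3 (Nice cones).** *A nice cone $C\subset\mathbb R^n$ has* (B) *if and only if, for every face $D$ of $C^*$ and every face $E$ of $D^*$,*
$$C\cap E\subset D^\perp\qquad\text{or}\qquad\dim(C\cap E)=\dim E.$$

*Proof.* The displayed condition is (B2) for $C^*$. Niceness gives $\Phi^*=C^*+\Phi^\perp$, so every face $\Psi$ of $\Phi^*$ equals $(C^*\cap\Psi)+\Phi^\perp$. Thus (B1) holds for $C^*$. Apply Theorem 5 to $C^*$. □

Let $\mathcal S\subset\mathbb S^m$ be a subspace containing the identity, and regard $C=\mathcal S\cap\mathbb S^m_+$ as a cone in $\mathcal S$. For a subspace $V\subset\mathbb R^m$, put $C(V)=\{A\in C\mid AV=0\}$. Call $\mathbb R^m=V_0\supset\dots\supset V_k$ a *kernel chain* if, for each $i\ge1$, the quadratic form of some $A_i\in\mathcal S$ is nonnegative on $V_{i-1}$ and vanishes there exactly on $V_i$.

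**Corollary 4 (Spectrahedral cones).** *The cone $\mathcal S\cap\mathbb S^m_+$ has* (B) *if and only if any two consecutive terms $V\supset W$ of a kernel chain satisfy*
$$C(W)=C(V)\qquad\text{or}\qquad\operatorname{span}C(W)=\{A\in\mathcal S\mid AW\subset V^\perp\}.\tag{8}$$

*Proof.* Spectrahedral cones are nice (Lourenço et al., 2022). Describing the faces $D$ of $C^*$ by chains as in Section 2, we see that the cones $D^*$ are exactly those obtained from $C$ by repeating the operation $\Gamma\mapsto\overline{\Gamma+\mathbb RA}$ with $A\in\Gamma$.

Let $\Gamma_V$ consist of the matrices in $\mathcal S$ whose form is nonnegative on $V$. Take $A\in\Gamma_V$, and let $W$ be the zero set of its form in $V$. If $A'\in\mathcal S$ is positive definite on $W$, then $A'+tA\in\Gamma_V$ for large $t$. Such matrices $A'$ are dense in $\Gamma_W$ because $\mathcal S$ contains the identity. Hence $\overline{\Gamma_V+\mathbb RA}=\Gamma_W$. The cones $D^*$ are therefore the $\Gamma_V$ with $V$ in a kernel chain, and $C\cap D^\perp=C(V)$.

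The face $E$ of $\Gamma_V$ with $A\in\operatorname{ri}E$ consists of the members whose form vanishes on $W$. Its span is $\{A'\in\mathcal S\mid A'W\subset V^\perp\}$, and $C\cap E=C(W)$. Now apply Corollary 3. □

A cone is *solid* if it has nonempty interior, and *facially exposed* if all its faces are exposed. A pointed solid closed convex cone $C$ is *strictly convex* if all faces other than $C$ have dimension at most one, and *smooth* if $C^*$ is strictly convex.

**Theorem 6 (Semialgebraic cones).** *Let $C\subset\mathbb R^n$ be a pointed, solid, closed, semialgebraic and facially exposed convex cone.*

(a) *If $C$ has* (B), *then it has only finitely many faces of dimension at least two.*

(b) *Suppose that $C^*$ is also facially exposed. Then $C$ has* (B) *if and only if it is polyhedral, or is both smooth and strictly convex.*

*Proof.* (a) Let $\Phi$ be a face of dimension $d\ge2$. Let $x$ generate an extreme ray of $\Phi$, and put $D=C^*\cap x^\perp$. We first show that
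$$D^\perp\subset\operatorname{span}\Phi.\tag{9}$$
Since the ray is exposed in $C$, we have $C\cap D^\perp=\mathbb R_+x$. So there are $a\in\Phi$ and $c\in D$ with $\langle c,a\rangle>0$. By Theorems 5 and 1, (7) holds with $N=\mathbb Rx$, and $\overline{C+\mathbb Rx}=D^*$. For $v\in D^\perp$, both points $a\pm v+sx$ therefore lie in $C$ when $s$ is large. Their midpoint lies in $\Phi$, so both lie in $\Phi$. This proves (9).

Let $\Sigma_d$ be the set of linearly independent tuples $(x_1,\dots,x_d)$ such that each $x_i$ generates an extreme ray of $C$ and $C\cap\operatorname{span}\{x_1,\dots,x_d\}$ is a face. Every $d$-dimensional face arises from such a tuple. By the Tarski–Seidenberg theorem, $\Sigma_d$ is semialgebraic. Hence it is a finite union of connected smooth submanifolds (Bochnak et al., 1998).

Consider a smooth path $(x_1(t),\dots,x_d(t))$ in $\Sigma_d$, defined on an open interval. If $u\in C^*\cap x_i(t)^\perp$, the nonnegative function $\langle u,x_i(\cdot)\rangle$ vanishes at $t$, so $\langle u,x_i'(t)\rangle=0$. By (9),
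$$x_i'(t)\in\operatorname{span}\{x_1(t),\dots,x_d(t)\}.$$
The derivative of $x_1\wedge\dots\wedge x_d$ is thus a multiple of this exterior product, and the span is constant along the path. Each of the finitely many submanifolds therefore gives only one face.

(b) Sufficiency follows from Corollary 1(i), (v) and Theorem 5.

Conversely, assume (B), and suppose that $C$ is not both smooth and strictly convex. Exchanging $C$ and $C^*$ if necessary, we may assume that $C$ has a face $\Phi\ne C$ with $\dim\Phi\ge2$. Call such faces *large*, and let $\mathcal E$ be the set of extreme rays contained in large faces.

As both cones are facially exposed, $\Phi\mapsto\Phi^\triangle=C^*\cap\Phi^\perp$ is an inclusion-reversing bijection between their faces. If $\rho\in\mathcal E$ lies in the large face $\Phi$, then $\rho^\triangle\supsetneq\Phi^\triangle\supsetneq\{0\}$, so $\dim\rho^\triangle\ge2$. Part (a) for $C^*$ shows that $\mathcal E$ is finite. Let $P\subset C$ be the polyhedral cone generated by $\mathcal E$. It contains every large face.

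Fix $\rho=\mathbb R_+x\in\mathcal E$ and put $D=\rho^\triangle$. We claim that
$$D^*\subset P+\mathbb Rx.\tag{10}$$
The solid cone $D^*$ is neither the whole space nor a half-space, so it is the convex hull of its boundary (Rockafellar, 1970, Theorem 18.4). Let $z$ be a boundary point. The face $D\cap z^\perp$ is nonzero and contains an extreme ray $\mathbb R_+u\ne D$. Hence $C\cap u^\perp$ strictly contains $\rho$ and is large.

Choose $a\in(C\cap u^\perp)\setminus\rho$. Since $C\cap D^\perp=\rho$, some $c\in D$ satisfies $\langle c,a\rangle>0$. Condition (S) with $N=\mathbb Rx$ gives
$$[a,z[\;\subset(C+\mathbb Rx)\cap u^\perp=(C\cap u^\perp)+\mathbb Rx\subset P+\mathbb Rx.$$
The last set is closed and convex, which proves (10).

Since $C\subset D^*$, (10) shows that $P$ spans $\mathbb R^n$. Every facet of $P$ contains a ray $\mathbb R_+x\in\mathcal E$. Its defining inequality holds on $P+\mathbb Rx$, and hence on $C$ by (10). Thus $C=P$. □

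### 5.3. Illustrative example

Let $\mathcal S$ be the four-dimensional space of symmetric $3\times3$ matrices with equal diagonal entries. Then $C=\mathcal S\cap\mathbb S^3_+$ is the cone generated by the correlation matrices.

Condition (8) is automatic if $V=\mathbb R^3$, $W=V$ or $W=\{0\}$. It remains to consider $\dim V=2$ and $\dim W=1$. Here $V$ is the kernel of a rank-one member of $C$, so $V=\sigma^\perp$ with $\sigma\in\{-1,1\}^3$.

A matrix whose form vanishes on $V$ can be written as $\sigma v^\top+v\sigma^\top$. It has equal diagonal entries only if $v\in\mathbb R\sigma$. Restriction to $V$ therefore maps $\mathcal S$ onto the three-dimensional space of quadratic forms on $V$, and the subspace on the right in (8) has dimension two. The face $C(W)$ lies in this subspace and contains the ray $C(V)$. So it either equals that ray or spans the subspace. Thus **$C$ has property (B)**.

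This cone is not strictly convex, since the matrices $\sigma\sigma^\top$ with $\sigma=(1,1,\pm1)$ lie in a common proper face. It is neither polyhedral nor smooth, since $\Gamma_V^*$ is a face of $C^*$ isomorphic to $\mathbb S^2_+$. The hypothesis on $C^*$ in Theorem 6(b) therefore cannot be dropped.

## 6. Conclusion

For problems with finite-dimensional blocks, (R1) and (R2) form the weakest blockwise condition at a primal and dual feasible pair that accepts polyhedra and excludes a duality gap. They yield a zero gap theorem for composed problems in which different layers may qualify for different reasons. Imposed at all non-orthogonal pairs of a closed convex cone in $\mathbb R^n$, they characterize property (B) of Shapiro and Nemirovski. The proofs use finite chains of faces and do not cover infinite-dimensional blocks.
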